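# Which Latent Directed Information Trees Can Generate the Same Law?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A latent directed information tree is learned from the discrepancy matrix, which records how long each observed process stays independent of each other one. We ask which sets of trees can generate one and the same observed law. For trees observed at their leaves and any finite discrepancy matrix, we answer this completely. A generating tree cannot have longer delays than the data, and shortening its delays gives another generating tree. We prove that there is no other restriction. In particular, every set of binary trees is exactly the set of minimal explanations of some strictly positive law. The laws that realize the different sets can be given the same conditional independence relations and the same marginals on every proper subset of the processes. For Gaussian laws, in contrast, the discrepancy matrix determines the set. The proof constructs, for each tree, a Bell-type correlation that this tree cannot produce but that becomes producible once any single delay is shortened.**

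## I. Introduction

Latent tree models explain the dependence among observed quantities through a hierarchy of hidden ones. In the classical setting the nodes are random variables, and the tree is recovered from distances or independence tests under rank or degree conditions [4], [5]. In a directed information graph [3] the nodes are random processes, and an influence needs one time step to cross an edge.

Etesami, Kiyavash and Coleman [1] used this delay to learn latent trees with no parametric assumption on the hidden processes, and later extended the method to polytrees [2]. They assume that the observed law has a tree extension, and reconstruct its minimal tree from a matrix of delays called discrepancies. This leaves a prior question unasked. Given a law, what can the set of *all* trees that generate it look like, and how much does the discrepancy matrix say about that set?

The closest work concerns hidden variables with unrestricted alphabets [6]. Ansanelli, Wolfe and Spekkens [7] study when the model of one such structure contains that of another. They settle the case of three visible variables, and remark that a law may lie in two incomparable models. Bell correlations are the standard example, since they have several competing classical explanations [8]. Chaves, Cavalcanti and Aolita [9] order such explanations and classify them for three parties. Ciudad Alañón et al. [10] find three-party network correlations that are not classical but become realizable when any one source is made nonclassical. These works compare models in pairs or treat particular small networks. Here we determine every possible pattern of membership in the tree models, for any number of processes. We know of no earlier result of this kind.

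Our main result, Theorem 5.1, states that any downward closed set of trees allowed by a discrepancy matrix is the set of generating trees of some law with that matrix. With $m$ processes, all $2^{(2m-3)!!}$ sets of binary trees occur, whereas at most $m^{m(m-1)}$ occur for Gaussian laws.

The construction borrows number-on-the-forehead inputs [12], cylinder intersections [13], the authentication paths of hash trees [14], and parity boxes in the style of [15]. The main difficulty is that a late symbol of an observed process is not a free input. It may be computed from hidden randomness, so conditioning on it biases that randomness, as in the detection loophole [16]. This can happen at every level of the tree, and Lemma 4.7 is designed to withstand it.

Section II fixes notation. Section III compares two trees and treats Gaussian laws. Section IV constructs the law that excludes a given tree, and Section V proves the characterization.

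## II. Notations

There are $m\ge2$ observed processes $\mathbf X_1,\dots,\mathbf X_m$ of length $n$. We write $X_{v,t}$ for the symbol of node $v$ at time $t$, $X_v^t=(X_{v,1},\dots,X_{v,t})$, and $[N]=\{1,\dots,N\}$. Alphabets are standard Borel spaces and may depend on $v$ and $t$. A *sign* is an element of $\{-1,1\}$.

*Assumption 1:* A *tree* is a finite rooted tree, directed away from the root, whose leaves are the observed nodes $1,\dots,m$. The other nodes are hidden, and the root has at least two children.

In [1], observed nodes may also be internal. The laws of Theorem 5.1 will have no such extension.

A hidden node is a *relay* if it has one child, and *branching* otherwise. A tree is *binary* if every hidden node has two children. Let $L(v)$ be the set of leaves at or below $v$, let $d_T$ be graph distance, and let $i\wedge_T j$ be the lowest common ancestor of $i$ and $j$.

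The *delay matrix* of $T$ is
$$\Gamma_T(i,j):=d_T(i,\;i\wedge_T j).$$
It determines $T$, because the leaves below the $t$-th ancestor of $i$ are the $j$ with $\Gamma_T(i,j)\le t$. Its largest entry is the depth of $T$. Matrices are compared entrywise.

The *discrepancy matrix* of an observed law $P$ has zero diagonal and
$$\Gamma_P(i,j):=\max\{t\ge0:\ I(X_i^t;\mathbf X_j)=0\},$$
with the value $\infty$ if $\mathbf X_i$ and $\mathbf X_j$ are independent. This is $\gamma(j,i)$ in [1, (26)].

For laws of equal length, $P\otimes P'$ is obtained by running the two independently and pairing the symbols at each node and time.

## III. Generative Models & the Order on Trees

*Definition 3.1:* A tree $T$ *generates* $P$ if $P$ is the marginal on the leaves of a law
$$\prod_{v}\prod_{t=1}^n P_{X_{v,t}\mid X_v^{t-1},\,X_{\mathrm{pa}(v)}^{t-1}},\tag{1}$$
where $\mathrm{pa}(v)$ is the parent of $v$, omitted for the root. It does so *positively* if all alphabets are finite and (1) has full support, as in [1, Assumption 1].

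Let $\mathcal M(T)$ be the class of laws generated by $T$, and $\mathcal T(P)$ the set of trees that generate $P$. As in [17], a member of $\mathcal T(P)$ is *minimal* if no other member has a strictly smaller model.

This notion of minimality depends only on $P$ and the tree, whereas that of [1] also depends on the chosen hidden processes. Counting hidden nodes would be uninformative, since by Lemma 3.3 the star generates every law that any tree does.

*Lemma 3.2:* $T$ generates $P$ if and only if there are independent *sources* $\lambda_v$, one per node, such that each $X_{i,t}$ is a function of the sources of the first $t$ nodes on the path from $i$ to the root, counting $i$.

*Proof:* Simulate the kernels of $v$ in (1) with private randomness $\lambda_v$, and unroll the recursion. Conversely, (1) holds whenever each $X_{v,t}$ is a function of $\lambda_v$ and $X_{\mathrm{pa}(v)}^{t-1}$. To arrange this, let each hidden node write at time $t$ the sources of the first $t$ nodes on its own path to the root. ∎

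This is an instance of the exogenization in [6]. It implies
$$\mathcal T(P\otimes P')=\mathcal T(P)\cap\mathcal T(P').\tag{2}$$

*Lemma 3.3:* (a) If $T$ generates $P$, then $\Gamma_T\le\Gamma_P$. (b) $\mathcal M(T)\subseteq\mathcal M(S)$ if and only if $\Gamma_S\le\Gamma_T$.

*Proof:* (a) For $t\le\Gamma_T(i,j)$, the variables $X_i^t$ and $\mathbf X_j$ use disjoint sets of sources.

(b) Suppose $\Gamma_S\le\Gamma_T$. Give the source of each node $v$ of $T$ to the lowest common ancestor $v'$ of $L(v)$ in $S$. If $L(v)=\{i\}$, then $v'=i$. Otherwise, each $i\in L(v)$ has some $j\in L(v)$ with $i\wedge_S j=v'$, so
$$d_S(i,v')=\Gamma_S(i,j)\le\Gamma_T(i,j)\le d_T(i,v).$$
Thus every source arrives in time.

Conversely, $T$ generates a law in which the same uniform sign appears in $X_{i,\Gamma_T(i,j)+1}$ and in $\mathbf X_j$. If $S$ generates it too, then (a) gives $\Gamma_S(i,j)\le\Gamma_T(i,j)$. ∎

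For Gaussian laws, part (a) has a converse. It is an application of the decomposition of positive semidefinite matrices with a chordal zero pattern [18], and we include the short argument.

*Theorem 3.4:* If $P$ is jointly Gaussian, then $\mathcal T(P)=\{T:\Gamma_T\le\Gamma_P\}$.

*Proof:* Let $\Gamma_T\le\Gamma_P$. To each scalar coordinate $\xi$ of $X_{i,t}$ attach the path $\pi(\xi)$ formed by the first $t$ nodes from $i$ towards the root. Two coordinates with disjoint paths are uncorrelated, because one of the paths stops below the common ancestor of their leaves.

Choose $\xi$ so that the top node $v$ of its path is as deep as possible. Every path that meets $\pi(\xi)$ then contains $v$. Write each other coordinate as $\xi'=\beta_{\xi'}\xi+\xi''$, with the residuals $\xi''$ independent of $\xi$. Here $\beta_{\xi'}=0$ unless $v\in\pi(\xi')$, so $\xi$ may be made part of $\lambda_v$.

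Passing to residuals changes a covariance only if both paths contain $v$. Hence residuals with disjoint paths are still uncorrelated. Induction and Lemma 3.2 show that $T$ generates $P$. ∎

*Example 1:* Let $\mathbf X_1=(0,x,\alpha)$ and $\mathbf X_2=(0,y,\beta)$, where $x,y,\alpha$ are independent uniform bits and $\beta$ is $\alpha\oplus xy$ flipped with probability $1/5$. Both discrepancies equal $2$.

The tree with delays $(1,2)$ generates this law by drawing $(x,\alpha)$ at the root. By symmetry, so does the tree with delays $(2,1)$. The tree with delays $(2,2)$ does not, since the CHSH inequality [11] limits its probability of $\alpha\oplus\beta=xy$ to $3/4$. So this law has two minimal trees, and neither has the observed delays.

## IV. Excluding a Single Tree

Fix a tree $T$ and a length $n$ greater than its depth. We construct a law that $T$ cannot generate, but that another tree can generate if any one of its delays is shorter. The *skeleton* of $T$ is obtained by suppressing the relays. In this section, nodes and children of $T$ are those of the skeleton, while $d_T$ is still measured in $T$. The root is $\rho$.

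*Definition 4.1:* A *scheme* assigns a finite nonempty set $Z_v$ to each node, and a map $q_h:\prod_c Z_c\to Z_h$ to each branching node $h$, where $c$ ranges over the children of $h$. Put $B_v=\prod_{i\in L(v)}Z_i$. Evaluating the maps from the leaves upwards defines functions $z_v:B_v\to Z_v$.

For a scheme on the whole tree we take $Z_\rho=\{-1,1\}$, and write $B=B_\rho$ and $f=z_\rho$.

*Definition 4.2:* Given a scheme, leaf $i$ emits the following, and is constant at all other times.

1. At time $1$, it emits a *claim* $W_i\in\prod_{j\ne i}Z_j$.
2. At time $d_T(i,h)$, for each branching ancestor $h$, it emits a claim $U_{i,h}\in\prod_c Z_c$. The product is over the children $c$ of $h$ with $i\notin L(c)$.
3. At time $n$, it emits a sign $A_i$.

These claims are *true for* $b\in B$ if $W_i=(b_j)_{j\ne i}$ and $U_{i,h}=(z_c(b))_c$, respectively. Let $\mathcal X$ be the set of all lists of claims, and let $x(b)\in\mathcal X$ be the list that is true for $b$. The map $b\mapsto x(b)$ is injective. Set $C(x(b))=f(b)$, and $C(x)=0$ for all other $x$. For $|\eta|\le1$ define
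$$Q_T^\eta(x,a):=\frac{1+\eta\,C(x)\,a_1\cdots a_m}{2^m|\mathcal X|}.\tag{3}$$

If any one $A_i$ is omitted, the remaining claims and signs are independent and uniform.

*Example 2:* Let $T$ have no relays, let $h$ be the parent of leaves $1,2$, and let $\rho$ be the parent of $h$ and $3$. Then $f(b)=q_\rho(q_h(b_1,b_2),b_3)$. The true claims of leaf $3$ are $(b_1,b_2)$ and $q_h(b_1,b_2)$, both made at time $1$. Those of leaf $1$ are $(b_2,b_3)$ and $b_2$ at time $1$, and $b_3$ at time $2$.

*Lemma 4.3:* Fix any scheme on $T$, and let $S$ be a tree of depth less than $n$.

(a) If $\Gamma_S(i,j)<\Gamma_T(i,j)$ for some $i,j$, then $S$ positively generates $Q_T^{1/2}$.

(b) In all cases, $S$ positively generates $Q_T^{1/(2|B|)}$.

*Proof:* A *packet* is a uniform element of a finite set, written by a hidden node of $S$ at time $1$ and copied down one edge per time step.

(a) We first generate $Q_T^1$. Let $h=i\wedge_T j$, and let $c$ be its child with $j\in L(c)$.

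The node $i\wedge_S j$ sends a packet $(u,\tau)$ to $i$ and $j$, where $u$ is a value for $U_{i,h}$ and $\tau$ is a sign. Leaf $i$ emits $U_{i,h}=u$. It can do so because $\Gamma_S(i,j)+1\le d_T(i,h)$. All other claims are drawn privately and uniformly.

The root of $S$ sends another packet to all leaves. It contains signs $\sigma_1,\dots,\sigma_m$, uniform subject to $\prod_k\sigma_k=1$. For each leaf $l$ and each pair $\{k,k'\}$ of other leaves, it also contains a uniformly random function $\phi_{l,\{k,k'\}}:Z_l\to\{-1,1\}$.

Leaf $k$ outputs the product of the following factors:

- the sign $\sigma_k$;
- all the values $\phi_{l,\{k,k'\}}(W_k[l])$, where $W_k[l]$ is the $l$-coordinate of $W_k$;
- a private uniform sign, if some $U_{k,g}$ differs from the value obtained by evaluating the scheme on $W_k$;
- the sign $\tau$, if $k\in\{i,j\}$;
- if $k=j$, the value of $f$ computed by taking $z_c$ from $u$ and the coordinates outside $L(c)$ from $W_j$.

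If the claims equal $x(b)$, then $\prod_kA_k=f(b)$. Otherwise, either two of the $W_k$ disagree in some coordinate or some leaf uses its private sign. In both cases $\prod_kA_k$ is uniform given the claims. Because of the $\sigma_k$, the outputs are uniform given the claims and their product. This is the law $Q_T^1$.

Now add noise. Independently, with probability $\theta$, replace each copy of a packet, each reading of a packet by a leaf, and each output by a fresh uniform value. Every configuration then has positive probability.

Condition on the set of replacements. The claims remain independent and uniform, and any replacement makes the outputs uniform and independent of the claims, for the following reasons.

- Replacing the root packet splits the leaves into at least two groups that see independent versions of it. The signs $\sigma_k$ in use are then independent.
- Replacing the other packet gives $i$ and $j$ independent versions of $\tau$, which randomizes the product of the outputs.
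- Replacing an output also randomizes the product.

If there are $\ell$ opportunities for replacement, the resulting law is therefore (3) with $\eta=(1-\theta)^\ell$. Choose $\theta$ to make this $1/2$.

(b) All claims are private, and the root sends $(\sigma_1,\dots,\sigma_m)$ together with a uniform guess $b'\in B$. If the claims of leaf $k$ are true for $b'$, it outputs $\sigma_k$, multiplied by $f(b')$ when $k=1$. Otherwise it outputs a private uniform sign. This gives $\eta=1/|B|$, and the same noise halves it. ∎

We now show that, for a suitable scheme, $T$ cannot generate $Q_T^{1/2}$. For a child $c$ of $h$, let
$$\kappa_c:=\Big(\prod_{c'\ne c}|Z_{c'}|\Big)^{|L(c)|},$$
where $c'$ ranges over the other children of $h$. This is the number of values of $(U_{i,h})_{i\in L(c)}$.

*Definition 4.4:* Define sets $\mathcal G_v$ of functions $B_v\to[-1,1]$ recursively. For a leaf, $\mathcal G_v$ consists of the constant functions. For a branching node $h$, $\mathcal G_h$ is the convex hull of the products $\prod_cG_c$ over its children in which

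1. $G_c:B_h\to[-1,1]$;
2. for every fixed value of the coordinates outside $L(c)$, the function $G_c/\kappa_c$ belongs to $\mathcal G_c$.

Each $\mathcal G_v$ is compact and convex, and depends only on the scheme on the subtree of $v$.

*Lemma 4.5:* Suppose that $T$ generates a law on the symbols of Definition 4.2 under which the claims are independent and uniform. Then the function $b\mapsto\mathbb E[A_1\cdots A_m\mid x(b)]$ belongs to $\mathcal G_\rho$.

*Proof:* Take the sources of Lemma 3.2, and merge the source of each relay into that of the nearest skeleton node below it. Then $W_i$ is a function of $\lambda_i$, and $U_{i,h}$ is a function of the sources on the path from $i$ strictly below $h$.

Let $E_v(b)$ be the event that, for every $i\in L(v)$, the claim $W_i$ and all claims $U_{i,h}$ with $h$ in the subtree of $v$ are true for $b$. We prove the following by induction on $v$. If each $a_i\in[-1,1]$, $i\in L(v)$, is a function of the sources on the path from $i$ to $v$, and the coordinates of $b$ outside $L(v)$ are fixed, then
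$$b\mapsto\mathbb E\Big[\prod_{i\in L(v)}a_i\;\Big|\;E_v(b)\Big]\quad\text{belongs to }\mathcal G_v.\tag{4}$$

For a leaf $i$, the event $E_i(b)$ does not involve $b_i$, so the function is constant.

Let $v=h$ be branching. For a child $c$, let $H_c(b)$ be the event that $U_{i,h}$ is true for $b$ for all $i\in L(c)$. Then $E_h=\bigcap_c(E_c\cap H_c)$, and $E_c\cap H_c$ is determined by the sources in the subtree of $c$. Given $E_h(b)$, these subtrees are therefore independent of each other and of $\lambda_h$, and $\lambda_h$ keeps its law.

By convexity we may fix $\lambda_h$. The expectation in (4) becomes $\prod_cG_c(b)$, where
$$G_c(b)=\mathbb E\Big[\prod_{i\in L(c)}a_i\;\Big|\;E_c(b)\cap H_c(b)\Big]\in[-1,1].$$
The claims are independent and uniform, so $\Pr(H_c\mid E_c)=1/\kappa_c$. Hence
$$\frac{G_c(b)}{\kappa_c}=\mathbb E\Big[\prod_{i\in L(c)}a_i\,\mathbf 1\{U_{i,h}\text{ is true for }b\}\;\Big|\;E_c(b)\Big].$$
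The true value of $U_{i,h}$ depends only on coordinates outside $L(c)$. Once these are fixed, the $i$-th factor is a fixed function of the sources from $i$ to $c$, and the induction hypothesis applies. ∎

The next lemma is the standard fact that a random map has small discrepancy on cylinder intersections (cf. [13]).

*Lemma 4.6:* Let $r\ge2$, let $Z$ be a finite nonempty set, and let $\delta>0$. There are $N$ and a surjection $q:[N]^r\to Z$ with the following property. Let $g=g_1\cdots g_r$, where $g_s:[N]^r\to[-1,1]$ does not depend on the $s$-th coordinate. Then the average of $g$ over each fiber of $q$ is within $\delta$ of its average over $[N]^r$.

*Proof:* Put $p=1/|Z|$, fix $0<\theta<p$, and choose $q$ uniformly at random. For given $g$ and $z$, Hoeffding's inequality shows that
$$|\operatorname{avg}(g\mathbf 1_{q=z})-p\operatorname{avg}(g)|\le\theta\tag{5}$$
fails with probability at most $2e^{-2\theta^2N^r}$. By multilinearity it suffices to consider sign-valued $g_s$, for which there are $2^{rN^{r-1}}$ choices. So for large $N$, some $q$ satisfies (5) for all $g$ and $z$.

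Taking $g=1$ shows that each fiber has density within $\theta$ of $p$. The two averages therefore differ by at most $2\theta/(p-\theta)$, which is at most $\delta$ for small $\theta$. ∎

*Lemma 4.7:* Let $v$ be a node, $Z$ a finite nonempty set, $K\ge1$ and $\epsilon>0$. There are a scheme on the subtree of $v$ with $Z_v=Z$, and probability measures $\mu_{v,z}$ on $z_v^{-1}(z)$ for $z\in Z$, with the following property. For all $G^1,\dots,G^K\in\mathcal G_v$ there is a coupling $(b^z)_{z\in Z}$ with $b^z\sim\mu_{v,z}$ and
$$\mathbb E\max_{k,z,z'}\big|G^k(b^z)-G^k(b^{z'})\big|\le\epsilon.\tag{6}$$

*Proof:* We use induction on the subtree, for all $Z,K,\epsilon$ at once. For a leaf, take point masses; the functions are constant, so (6) holds. Now let $v=h$ have children $c_1,\dots,c_r$.

*Step 1: reduction to moments.* There are $D$ and $\delta>0$, depending only on $K,\epsilon,|Z|$, with the following property. Any two laws on $[-1,1]^K$ whose moments of degree at most $D$ differ by at most $\delta$ can be coupled at expected $\ell_\infty$ distance at most $\epsilon/(2|Z|)$. Otherwise, weak compactness would give two distinct laws on the cube with the same moments, contrary to the Stone–Weierstrass theorem.

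It therefore suffices to arrange that
$$\Big|\int\Phi\,d\mu_{h,z}-\int\Phi\,d\mu_{h,z'}\Big|\le\delta\tag{7}$$
for all $z,z'$ and every product $\Phi$ of at most $D$ members of $\mathcal G_h$. Indeed, we can then couple every $b^z$ to one reference $b^{z_0}$ through the vector $(G^1,\dots,G^K)$, and (6) follows from the triangle inequality.

*Step 2: the scheme.* Take $N$ and $q_h=q$ from Lemma 4.6 with accuracy $\delta/4$, and set $Z_{c_s}=[N]$ for every $s$. This fixes the numbers $\kappa_s=\kappa_{c_s}$.

Apply the induction hypothesis to the subtrees in the order $s=r,r-1,\dots,1$, with parameters
$$K_s=D\,N^{s-1}\prod_{s'>s}|B_{c_{s'}}|,\qquad\epsilon_s=\frac{\delta}{4rD\kappa_s}.$$
Each $K_s$ involves only subtrees that have already been built. To sample from $\mu_{h,z}$, draw $y$ uniformly from $q^{-1}(z)$ and then draw from $\bigotimes_s\mu_{c_s,y_s}$.

*Step 3: a random grid.* The difference in (7) is linear in each factor of $\Phi$. We may thus assume that
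$$\Phi=\prod_{k=1}^{d}\prod_{s=1}^rG_s^k,\qquad d\le D,$$
where each $G_s^k$ satisfies the two conditions of Definition 4.4 for the child $c_s$.

We choose random families $(b_s^y)_{y\in[N]}$ in the opposite order, $s=1,\dots,r$. Given the earlier families, consider the functions
$$\kappa_s^{-1}G_s^k\big(b_1^{y_1},\dots,b_{s-1}^{y_{s-1}},\ \cdot\ ,b_{s+1},\dots,b_r\big)\in\mathcal G_{c_s},$$
for all $k\le d$, all $y_1,\dots,y_{s-1}\in[N]$, and all $b_{s'}\in B_{c_{s'}}$ with $s'>s$. There are at most $K_s$ of them. Draw $(b_s^y)_y$ from the coupling that the induction hypothesis provides for these functions. Let $\Delta_s$ be $\kappa_s$ times the corresponding maximum in (6), so that $\mathbb E\Delta_s\le\delta/(4rD)$.

For $y\in[N]^r$, write $b^y=(b_1^{y_1},\dots,b_r^{y_r})$. The grid has two properties.

- For each fixed $y$, the point $b^y$ has law $\bigotimes_s\mu_{c_s,y_s}$. This is because $b_s^{y_s}$ has conditional law $\mu_{c_s,y_s}$ given the earlier families.
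- Changing $y_s$ alone changes $G_s^k(b^y)$ by at most $\Delta_s$.

*Step 4: conclusion.* Let $g_s(y)$ be the value of $\prod_kG_s^k$ at the grid point obtained by setting $y_s=1$. It lies in $[-1,1]$ and does not depend on $y_s$. By the second property, for every $y$,
$$\Big|\Phi(b^y)-\prod_sg_s(y)\Big|\le D\sum_s\Delta_s,$$
and the right side has mean at most $\delta/4$. By the first property,
$$\int\Phi\,d\mu_{h,z}=\mathbb E\operatorname*{avg}_{y\in q^{-1}(z)}\Phi(b^y).$$
Apply Lemma 4.6 to each realization of the $g_s$. It follows that this integral is within $\delta/2$ of $\mathbb E\operatorname{avg}_{y\in[N]^r}\prod_sg_s(y)$, which does not depend on $z$. This proves (7). ∎

*Theorem 4.8:* There is a scheme on $T$ such that, for every tree $S$ of depth less than $n$,
$$S\text{ generates }Q_T^{1/2}\iff\Gamma_S(i,j)<\Gamma_T(i,j)\text{ for some }i,j.$$

*Proof:* Apply Lemma 4.7 at the root with $Z=\{-1,1\}$, $K=1$ and $\epsilon=1/2$. By Lemma 4.5, every law generated by $T$ with independent uniform claims satisfies the Bell-type inequality
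$$\sum_{b\in B}\big(\mu_{\rho,1}(b)-\mu_{\rho,-1}(b)\big)\,\mathbb E[A_1\cdots A_m\mid x(b)]\le\tfrac12.$$
Under $Q_T^{1/2}$ the conditional expectation is $f(b)/2$, so the left side equals $1$. Thus $T$ does not generate this law. By Lemma 3.3(b), neither does any $S$ with $\Gamma_S\ge\Gamma_T$. The converse is Lemma 4.3(a). ∎

## V. Sets of Generating Trees

Call a set $\mathcal F$ of trees *downward closed* if $T\in\mathcal F$ and $\Gamma_S\le\Gamma_T$ imply $S\in\mathcal F$.

*Theorem 5.1:* Let $\Gamma$ be an $m\times m$ matrix with zero diagonal and positive integers elsewhere, and let $\mathcal F$ be a set of trees, possibly empty. There is a law $P$ with
$$\Gamma_P=\Gamma\quad\text{and}\quad\mathcal T(P)=\mathcal F$$
if and only if $\mathcal F$ is downward closed and $\Gamma_T\le\Gamma$ for all $T\in\mathcal F$.

Moreover, $P$ can be chosen of length $n=1+\max_{i,j}\Gamma(i,j)$, with finite alphabets and full support, so that:

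1. every $S\in\mathcal F$ generates $P$ positively, with directed information graph exactly $S$;
2. no directed information tree in which one observed node is an ancestor of another generates $P$;
3. the alphabets, the marginals of every $m-1$ processes, and the conditional independence relations among the $X_{i,t}$ depend only on $\Gamma$, not on $\mathcal F$.

*Proof:* Necessity is Lemma 3.3. For sufficiency, we first fix the discrepancies. For each ordered pair $(i,j)$ of distinct leaves, take two pairs of uniform signs, each with correlation $1/2$. Place the first pair in $X_{i,\Gamma(i,j)+1}$ and $X_{j,n}$, and the second in $X_{i,n}$ and $X_{j,n}$. All pairs are independent. Call the resulting law $R$. Then $\Gamma_R=\Gamma$.

Every $S$ with $\Gamma_S\le\Gamma$ generates $R$ positively. Each pair is produced by a one-sign packet from $i\wedge_S j$, with the noise used in Lemma 4.3.

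Only finitely many trees satisfy $\Gamma_T\le\Gamma$, and all have depth less than $n$. Give each the scheme of Theorem 4.8, and write $B_T$ for its set $B$. Define
$$P:=R\otimes\bigotimes_{T:\,\Gamma_T\le\Gamma}Q_T^{\eta_T},\qquad
\eta_T=\begin{cases}1/2,&T\notin\mathcal F,\\ 1/(2|B_T|),&T\in\mathcal F.\end{cases}$$
This law has full support. Under each factor $Q_T^{\eta_T}$, the variables $X_i^{n-1}$ and $\mathbf X_j$ are independent for $i\ne j$. Hence $\Gamma_P=\Gamma_R=\Gamma$.

A tree $S$ with $\Gamma_S\not\le\Gamma$ is excluded by Lemma 3.3(a). Any other $S\notin\mathcal F$ is excluded by (2) and the factor $Q_S^{1/2}$.

Now let $S\in\mathcal F$. If $T\notin\mathcal F$, downward closure gives $\Gamma_T\not\le\Gamma_S$, so Lemma 4.3(a) applies to the factor of $T$. If $T\in\mathcal F$, Lemma 4.3(b) applies. Thus $S$ generates $P$ positively, and $\mathcal T(P)=\mathcal F$.

No edge can be dropped from this generative model, since two leaves would then be independent. For positive laws, the minimal generative model graph is the directed information graph [1, Theorem 3.4]. This proves 1).

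If $i$ is an ancestor of $j$ in a model of the form (1), then $X_{i,n}$ and $X_{j,n}$ are independent given $X_i^{n-1}$. The second pair of signs in $R$ violates this, which proves 2).

For 3), the alphabets do not depend on $\mathcal F$, and omitting a process makes every factor $Q_T^\eta$ uniform. Conditional mutual information adds over independent factors. It therefore remains to show that the conditional independence relations of $Q_T^\eta$ are the same for all $\eta\ne0$.

By (3), such a relation is a system of polynomial equations of degree at most two in $\eta$. It holds at $\eta=0$. If it holds at some $\eta\ne0$, it also holds at $-\eta$, by relabeling $A_1$ as $-A_1$. Each polynomial then has three roots, so it vanishes identically. ∎

The first consequence is that the tree models satisfy no inclusion beyond those between two of them.

*Corollary 5.2:* For finite nonempty sets $\mathcal A,\mathcal B$ of trees,
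$$\bigcap_{S\in\mathcal A}\mathcal M(S)\subseteq\bigcup_{T\in\mathcal B}\mathcal M(T)$$
holds if and only if $\mathcal M(S)\subseteq\mathcal M(T)$ for some $S\in\mathcal A$ and $T\in\mathcal B$.

*Proof:* Apply Theorem 5.1 to the downward closure of $\mathcal A$, with any large enough $\Gamma$. The law obtained lies in the intersection. If it lies in the union, some $T\in\mathcal B$ belongs to that closure, and Lemma 3.3(b) applies. The converse is clear. ∎

*Corollary 5.3:* Every set of binary trees is exactly the set of minimal trees of some law with full support. One discrepancy matrix serves for all $2^{(2m-3)!!}$ sets. For Gaussian laws, the set of generating binary trees takes at most $m^{m(m-1)}$ values.

*Proof:* We show that binary trees with $\Gamma_S\le\Gamma_T$ are equal. Two sibling leaves of $T$ have delay $1$ in both directions, so they are siblings in $S$. Replacing them by their parent in both trees preserves the inequality, and induction gives $S=T$.

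Binary trees have delays at most $m-1$. Take any $\Gamma$ whose off-diagonal entries are at least $m-1$, and apply Theorem 5.1 to the downward closure of the given set. By Lemma 3.3(b), the minimal trees are exactly the given ones.

In the Gaussian case, Theorem 3.4 shows that the set depends only on the numbers $\min\{\Gamma_P(i,j),m-1\}$. ∎

*Example 3:* Let $T_1\ne T_2$ be binary trees, and let $\Gamma$ be $\Gamma_{T_1}$ with $m$ added off the diagonal. Its rows are ordered as those of $\Gamma_{T_1}$, so the reconstruction of [1, Theorem 4.2] returns $T_1$. By Corollary 5.3, some law with this matrix has $T_2$ as its only minimal tree and is not generated by $T_1$. Recovery from discrepancies therefore needs a faithfulness assumption on the generating model.

No independence test can verify such an assumption, as the last corollary shows.

*Corollary 5.4:* Let $T_0$ be a tree, and let $\mathcal F$ be any downward closed set of trees with delay matrices at most $\Gamma_{T_0}$. There is a law $P$ with $\mathcal T(P)=\mathcal F$ whose conditional independence relations are exactly those that hold for all laws of the same length in $\mathcal M(T_0)$.

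*Proof:* Apply Theorem 5.1 with $\Gamma=\Gamma_{T_0}$. By 3), the law has the same relations as the one constructed for the set of all trees below $T_0$, which lies in $\mathcal M(T_0)$. So it satisfies every relation implied by $T_0$.

For each of the finitely many other relations, take the product with a law in $\mathcal M(T_0)$ that violates it. By (2) and Lemma 3.3(b), the set of generating trees is unchanged. ∎

## VI. Conclusion and Future Work

The discrepancy matrix bounds the delays of every tree that generates the data. If some generating tree attains the bound, then by Lemma 3.3 it is the unique minimal tree. For Gaussian laws, every tree within the bound generates the data. For general laws, any downward closed set within the bound can be the set of generating trees, and neither independence relations nor marginals of fewer than all the processes narrow the possibilities.

Our examples have very large alphabets, because Lemma 4.7 makes each subtree depend on the sizes of those built before it. We have not obtained useful bounds on these sizes. It remains open which sets occur over a fixed observed alphabet, and what the characterization becomes when trees with observed internal nodes, or polytrees, are allowed as members of the set.
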